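# A Computational Barrier for Noiseless Sparse Low-Rank Classification under Planted Clique Conjectures

Claude

*Autonomous unpublished manuscript*

**Keywords:** Classification; Support matrix machine; Sparse; Low rank; Planted clique

## Abstract

The sparse support matrix machine (SSMM) penalizes both the ℓ₁ norm and the nuclear norm of its regression matrix, in order to profit from two structures at once. Suppose that the true $d\times d$ matrix is a sum of $r$ rank-one terms with $k$-sparse factors. Then $O(rk\log d)$ samples suffice in principle, while the guarantee for SSMM asks for order $rk^2\log d$. We prove, under planted clique conjectures, that no polynomial-time method removes the extra factor $k$ by more than logarithms. This holds even for standard Gaussian inputs and noiseless labels.

Specifically, let $r\ge\lceil\log d\rceil^{10}$, $k\ge d^c$ for a constant $c>0$, and $r^5k^2\le d$. With fewer than $\lfloor rk^2/\lceil\log d\rceil^{10}\rfloor$ samples, every polynomial-time learner has expected error at least $1/2-o(1)$ on some such matrix. The assumption is the bipartite planted clique conjecture. For $r\ge k^2$, the ordinary planted clique conjecture suffices. The same bound holds for recovery from Gaussian linear measurements given to any inverse-polynomial precision. Constant rank is not covered.

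## 1. Introduction

Many classification problems have inputs that are matrices, such as images and multichannel recordings. A linear classifier for such data is described by a regression matrix, which usually has far more entries than there are samples. Some structure must therefore be assumed. The support matrix machine [1] encourages low rank. Zheng et al. [2] added an ℓ₁ penalty to discard irrelevant entries, and called the result the sparse support matrix machine.

A matrix that is both sparse and of low rank has many fewer parameters than either property alone suggests, so one hopes to learn it from fewer samples. For recovery from linear measurements, Oymak et al. [3] showed that combining the two norms is no better, in order, than using the better one. Norms adapted to the joint structure do better, but are NP-hard to compute [4]. This leaves open whether some other efficient method succeeds. Foucart et al. [5] raised the question, and a recent survey [6, Section 2.4] describes the existence of a statistical-computational gap as unresolved.

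The main difficulty is the absence of noise. Reductions from planted clique naturally produce a weak signal in strong noise. Noiseless labels instead obey hard constraints, which the reduction must satisfy without knowing the hidden matrix.

In this paper, we overcome this difficulty by building the regression matrix from blocks whose weights grow slowly and geometrically. Each block is weak compared with the combined effect of the smaller ones. A negligible amount of noise hides the smallest block, which then acts as noise for the next, and so on. In the end, the whole response looks independent of the inputs.

The contributions are as follows. They assume the conjectures and the parameter range stated in the abstract.

- We prove that almost $rk^2$ Gaussian measurements of a suitable sparse low-rank matrix, with superpolynomially small noise, are pseudorandom.
- We deduce lower bounds for noiseless classification and for finite-precision recovery. They apply to all polynomial-time algorithms, including nonconvex methods and learners that output nonlinear classifiers.
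- We show that SSMM matches the classification bound up to logarithmic factors. In this sense it is optimal among efficient learners.

## 2. Notations

Vectors and matrices are written in bold. We use $\langle\mathbf X,\mathbf W\rangle=\mathrm{tr}(\mathbf W^T\mathbf X)$. The Euclidean, Frobenius, entrywise ℓ₁ and nuclear norms are $|\cdot|$, $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_*$. An array is *standard* if its entries are independent $N(0,1)$ variables. Total variation distance is denoted by TV. Logarithms are natural, and all asymptotics are as $d\to\infty$.

**Definition 1.** A *block* is a matrix equal to $1/k$ on a $k\times k$ submatrix and to zero elsewhere. It has rank one and Frobenius norm one.

We use five standard facts.

- **(F1)** From one sample of $N(\mathbf m,\mathbf I)$, with $\mathbf m$ unknown, one can generate $j$ independent samples of $N(t\mathbf m,\mathbf I)$ for any $0\le t\le j^{-1/2}$. This is done by an orthogonal mixing with fresh noise [7].
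- **(F2)** $\mathrm{TV}(N(\mathbf m,\mathbf I),N(0,\mathbf I))\le|\mathbf m|$. For positive definite $\boldsymbol\Sigma$, $\mathrm{TV}(N(0,\boldsymbol\Sigma),N(0,\mathbf I))\le\frac32\|\boldsymbol\Sigma-\mathbf I\|_F$ [8].
- **(F3)** By Cauchy–Schwarz, $P(E)^2\le Q(E)\,\mathbb E_Q(dP/dQ)^2$. The last factor is $e^{|\mathbf m|^2}$ for Gaussians with identity covariance whose means differ by $\mathbf m$. It is $(1-\theta^2)^{-1/2}$ for $P=N(0,1-\theta)$ and $Q=N(0,1)$.
- **(F4)** A standard vector in $\mathbb R^n$ has norm at most $2\sqrt n$, except with probability $e^{-n/2}$. For $n\le N$, the singular values of a standard $n\times N$ matrix lie within $2\sqrt n$ of $\sqrt N$, except with probability $2e^{-n/2}$ [9].
- **(F5)** Let $0\le g\le1$, and put $\bar g(\mathbf x)=\mathbb E\,g(\frac12\mathbf x+\frac{\sqrt3}2\mathbf x')$ with $\mathbf x'$ standard. For standard $\mathbf x$, we have $\mathbb E[1/\bar g(\mathbf x)]\le(\mathbb E\sqrt g)^{-2}\le(\mathbb Eg)^{-2}$. This is Borell's reverse hypercontractive inequality with exponents $1/2$ and $-1$ [10].

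## 3. Problem formulation and related works

Let $\mathcal W_{r,k}$ be the set of nonzero $d\times d$ matrices $\sum_{j=1}^r\mathbf u_j\mathbf v_j^T$ in which every factor has at most $k$ nonzero entries. This is the model of [4,11]. Its members have rank at most $r$ and at most $rk^2$ nonzero entries.

A learner receives independent samples
$$\mathbf X_i\ \text{standard},\qquad y_i=\operatorname{sign}\langle\mathbf X_i,\mathbf W\rangle,\qquad \mathbf W\in\mathcal W_{r,k}.\tag{1}$$
Its *error* is the probability of mislabeling a fresh input. A polynomial-time learner may return any classifier that can be evaluated in polynomial time. SSMM [2] is the learner that solves
$$\min_{\mathbf W,b}\ \gamma\|\mathbf W\|_1+\tau\|\mathbf W\|_*+\sum_i\{1-y_i(\langle\mathbf X_i,\mathbf W\rangle+b)\}_+ .\tag{2}$$

Earlier lower bounds for this structure concern combinations of norms [3,11]. Efficient methods with nearly optimal sample size are known for specially designed measurements [12], and for factors with dominant entries [13]. Neither line of work decides what is possible for general matrices under Gaussian inputs.

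Planted clique has been used to prove hardness of sparse principal component analysis [14] and of submatrix detection [15]. Brennan and Bresler [16] extended this approach to several regression problems, at signal-to-noise ratios tending to zero. We use the following assumptions. The second is part of [16, Conjecture 3].

**Conjecture PC.** Along any sequence with $p\to\infty$ and $k=o(\sqrt p)$, no polynomial-time test distinguishes, with error tending to zero, the random graph $G(p,1/2)$ from the same graph with a uniformly placed $k$-clique.

**Conjecture BPC.** The same holds for the random bipartite graph of density $1/2$ with polynomially related sides $p$ and $M$, and a uniformly placed $k\times K$ biclique, whenever $k=o(\sqrt p)$ and $K=o(\sqrt M)$.

Algorithms are randomized and are given the integer parameters of the construction. As is customary for reductions to Gaussian problems, we allow real arithmetic, matrix square roots and sampling from explicit one-dimensional densities.

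## 4. The proposed reduction

### 4.1. A hard family of regression matrices

#### 4.1.1. The model

Fix $c>0$. Throughout Section 4, the integers $q,r,k$ depend on $d$ and satisfy
$$q\ge\log d,\qquad r\ge q^{10},\qquad k\ge d^c,\qquad r^5k^2\le d.\tag{3}$$
The main case is $q=\lceil\log d\rceil$. We set
$$n=\Big\lfloor\frac{rk^2}{q^{10}}\Big\rfloor,\qquad\theta=\frac{q^2}r,\qquad\sigma=(1-\theta)^{r/2}\le e^{-q^2/2},\qquad\eta=\frac1{qr}.$$

Let $\mathbf B_1,\dots,\mathbf B_r$ be independent, uniformly placed blocks of size $d\times d$. The hard matrix is
$$\mathbf W=\sum_{j=1}^rc_j\mathbf B_j,\qquad c_j=\sqrt{\theta(1-\theta)^{r-j}}.\tag{4}$$
It belongs to $\mathcal W_{r,k}$. Since all entries are nonnegative, $\|\mathbf W\|_F^2\ge\sum_jc_j^2=1-\sigma^2$, with equality when the blocks are disjoint.

Let $\mathbf X=(\mathbf X_1,\dots,\mathbf X_n)$ be standard, and write $\mathbf X(\mathbf W)=(\langle\mathbf X_i,\mathbf W\rangle)_{i\le n}$. With an independent standard $\boldsymbol\xi\in\mathbb R^n$, we compare the laws
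$$\mathcal P:\ (\mathbf X,\ \mathbf X(\mathbf W)+\sigma\boldsymbol\xi),\qquad\qquad\mathcal Q:\ (\mathbf X,\ \boldsymbol\xi).$$
The noise in $\mathcal P$ is so small that, with high probability, it changes no label.

#### 4.1.2. Remarks on the model

Most of our tools have precedents. Converting edges to Gaussian variables and cloning them come from [7,15]. Sums of random rank-one tensors are known to be nearly Gaussian [17], and we prove the simple version that we need. The need for a covariance with a negative spike in regression reductions was identified in [16]. Multiplication by an orthonormalized Gaussian matrix appears in [18,19].

Hirahara and Shimizu [20] used random embeddings to amplify a small distinguishing advantage. The hybrid argument is classical [21]. The passage from learning to distinguishing was used to prove sample-time tradeoffs in [22].

The step that we believe to be new is the use of the weights (4). It turns hardness of a very noisy problem into hardness of a noiseless one, and pays for this in rank.

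### 4.2. Reduction algorithm

The *advantage* of a test is its acceptance probability under the first law minus that under the second. We turn a test with advantage $1/q$ between $\mathcal P$ and $\mathcal Q$ into a test for planted cliques. All statements hold for sufficiently large $d$, and all proofs are in the supplementary material.

We first isolate one weak block. For a uniformly placed block $\mathbf B$, let $\mathcal P_1$ be the law of $(\mathbf X,\sqrt\theta\,\mathbf X(\mathbf B)+\sqrt{1-\theta}\,\boldsymbol\xi)$.

**Lemma 1.** *A polynomial-time test with advantage at least $1/q$ between $\mathcal P$ and $\mathcal Q$ yields a polynomial-time test $\mathcal T$ with advantage at least $\eta$ between $\mathcal P_1$ and $\mathcal Q$.*

This advantage is too small to contradict the conjectures. To amplify it, we work with smaller inputs, of size $p\times p$, where
$$p=q^2k^2,\qquad N=p^2.$$
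We store $n$ such inputs as the rows of an $n\times N$ matrix $\mathbf A$. For standard $\mathbf A$ and a vectorized $p\times p$ block $\mathbf w$, define the laws
$$\mathcal R_{\mathbf w}:\ (\mathbf A,\ \sqrt\theta\,\mathbf A\mathbf w+\sqrt{1-\theta}\,\boldsymbol\xi),\qquad\qquad\mathcal R_0:\ (\mathbf A,\ \boldsymbol\xi).$$

To *embed* $\mathbf A$, choose independent uniform injections of the $p$ rows and the $p$ columns into $\{1,\dots,d\}$. Place all $n$ inputs using these same injections, and fill the other entries with fresh standard noise. For fixed $(\mathbf A,\mathbf z)$, put
$$\Psi(\mathbf A,\mathbf z)=\Pr[\mathcal T\text{ accepts }(\text{embedded }\mathbf A,\mathbf z)]-\Pr[\mathcal T\text{ accepts }(\text{fresh standard }\mathbf X,\mathbf z)].$$

**Lemma 2.** *For every block $\mathbf w$,*
$$\mathcal R_{\mathbf w}(\Psi\ge\eta/2)\ge\eta/2,\qquad\qquad\mathcal R_0(\Psi\ge\eta/4)\le\frac{16p^2}{\eta^2d^2}.$$

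We next imitate $\mathcal R_{\mathbf w}$ without knowing $\mathbf w$. Under this law the response $\mathbf z$ is standard. Given $\mathbf z$, the rows of $\mathbf A$ are independent with laws
$$N\big(\sqrt\theta\,z_i\mathbf w,\ \mathbf I-\theta\mathbf w\mathbf w^T\big).\tag{5}$$
We must therefore shift the mean along $\mathbf w$ and also reduce the variance along $\mathbf w$.

Let $\kappa\in(0,1)$ solve $2\kappa-\kappa^2=3\theta$, so that $\kappa\le3\theta$. Let $\mathcal S_{\mathbf w}$ be the law of the pair
$$\mathbf v=kq^{-3}\mathbf w+\mathbf g\in\mathbb R^N,\qquad\mathbf H=2\kappa p\,\mathbf w\mathbf w^T+\mathbf G\in\mathbb R^{N\times N},$$
where $\mathbf g,\mathbf G$ are independent and standard. The law $\mathcal S_0$ is obtained by setting $\mathbf w=0$. When $r\ge k^2$, the variance reduction is unnecessary, and $\mathbf H$ is omitted from the pair.

**Lemma 3.** *In each case below, a polynomial-time map sends the random bipartite graph to within $o(1)$ of $\mathcal S_0$ in total variation. For every placement of the biclique, it sends the planted graph to within $o(1)$ of $\mathcal S_{\mathbf w}$ for some block $\mathbf w$.*

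*(a) The sides are $p$ and $M=p^{12}$, and the biclique has size $k\times K$ with $K=p^6/q$.*

*(b) We have $r\ge k^2$, both sides are $p$, and the biclique has size $k\times k$. Here the unplanted output has exactly the law $\mathcal S_0$.*

Put $\alpha=2q^3\sqrt{3\theta}/k$. The test for $\mathcal S_{\mathbf w}$ against $\mathcal S_0$ is Algorithm 1.

> **Algorithm 1: Detecting a hidden block.**
>
> **Input:** $(\mathbf v,\mathbf H)$ and the test $\mathcal T$.
>
> **Repeat** $T=q\eta^{-4}$ times, with fresh randomness:
>
> 1. Set $(\mathbf v',\mathbf H')=\frac12(\mathbf v,\mathbf H)+\frac{\sqrt3}2(\text{standard noise})$.
> 2. Draw standard $\mathbf z\in\mathbb R^n$ and $\boldsymbol\Gamma,\boldsymbol\Gamma'\in\mathbb R^{n\times N}$. If $\alpha|\mathbf z|>1$, skip this round.
> 3. Set $\mathbf A_1=\alpha\mathbf z\mathbf v'^T+(\mathbf I-\alpha^2\mathbf z\mathbf z^T)^{1/2}\boldsymbol\Gamma'$.
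> 4. If $r<k^2$, set $\mathbf A_2=\boldsymbol\Gamma-(\boldsymbol\Gamma\boldsymbol\Gamma^T)^{-1/2}\boldsymbol\Gamma\mathbf H'$. Otherwise set $\mathbf A_2=\sqrt2\,\boldsymbol\Gamma$.
> 5. Set $\mathbf A=(\mathbf A_1+\mathbf A_2)/\sqrt3$.
> 6. Estimate $\Psi(\mathbf A,\mathbf z)$ to within $\eta/8$, with failure probability at most $d^{-2}$. If the estimate is at least $3\eta/8$, **accept**.
>
> If no round accepts, **reject**.

The pair $(\mathbf A,\mathbf z)$ does not have exactly the law $\mathcal R_{\mathbf w}$. It is enough that it still reaches every event that is not too rare.

**Lemma 4.** *For an event $E$, let $\pi(E)$ be the probability that a given round is not skipped and produces $(\mathbf A,\mathbf z)\in E$. If the input has law $\mathcal S_0$, then $\pi(E)\le\mathcal R_0(E)$. If the input has law $\mathcal S_{\mathbf w}$ and $\mathcal R_{\mathbf w}(E)\ge\eta/2$, then $\pi(E)\ge\eta^2/48$.*

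These lemmas give the main theorem.

**Theorem 1.** *Let (3) hold. Assume either BPC, or PC together with $r\ge k^2$. Then, for all sufficiently large $d$, the acceptance probabilities of any polynomial-time test under $\mathcal P$ and $\mathcal Q$ differ by less than $1/q$.*

Taking $q=\lceil d^\delta\rceil$ for a small constant $\delta>0$ makes all planted sizes polynomially smaller than the square-root thresholds. In that case only the correspondingly weaker forms of the conjectures are needed.

#### 4.2.1. Computational cost

By Hoeffding's inequality, step 6 needs $O(\eta^{-2}\log d)$ calls to $\mathcal T$. Algorithm 1 therefore makes $O(q\eta^{-6}\log d)$ calls in total. All dimensions are polynomial in $d$, and $d\le p^{1/(2c)}$ by (3). The reduction thus runs in time polynomial in the size of the graph.

### 4.3. Theoretical risk analysis

A learner can be used as a test by checking its prediction on one held-out sample. This gives the lower bound for classification.

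**Theorem 2.** *Under the assumptions of Theorem 1, consider any polynomial-time learner that receives fewer than $n=\lfloor rk^2/q^{10}\rfloor$ noiseless samples (1). For all sufficiently large $d$, its expected error on the random matrix (4) is at least $1/2-2/q$. In particular, this holds for some fixed $\mathbf W\in\mathcal W_{r,k}$.*

Seeing the responses to high precision does not help.

**Theorem 3.** *Under the assumptions of Theorem 1, let $e^{-q^2/4}\le\rho\le1$. A decoder receives fewer than $n$ standard matrices $\mathbf X_i$, and the values $\langle\mathbf X_i,\mathbf W\rangle$ rounded to the nearest multiple of $\rho$. For all sufficiently large $d$, no polynomial-time decoder achieves*
$$\Pr\big[\|\widehat{\mathbf W}-\mathbf W\|_F\le\tfrac12\|\mathbf W\|_F\big]\ge\tfrac23$$
*for every $\mathbf W\in\mathcal W_{r,k}$ with $\frac12\le\|\mathbf W\|_F\le1$.*

For comparison we record two upper bounds. They follow from standard arguments and need neither (3) nor any conjecture.

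**Proposition 1.** *Let $0<\varepsilon<1$ and $d\ge2$, and suppose that $m$ noiseless samples are drawn with a matrix $\mathbf W$ of Frobenius norm one.*

*(a) Suppose that $\mathbf W\in\mathcal W_{r,k}$ and $m\ge C_\varepsilon rk\log d$, where $C_\varepsilon$ depends only on $\varepsilon$. Then any member of $\mathcal W_{r,k}$ that fits the labels has expected error at most $\varepsilon$.*

*(b) Suppose that $\|\mathbf W\|_1\le a_1$ and $\|\mathbf W\|_*\le a_2$, and put $\omega=2\min\{a_1\sqrt{\log2d},\ a_2\sqrt d\}$. If $m\ge100\,\omega^2\varepsilon^{-8}$, then SSMM with $\gamma=m\varepsilon^2/a_1$ and $\tau=m\varepsilon^2/a_2$ has expected error at most $7\varepsilon$.*

For $\mathcal W_{r,k}$ we may take $a_1=k\sqrt r$ and $a_2=\sqrt r$. SSMM therefore needs $O_\varepsilon(rk^2\log d)$ samples, which matches Theorem 2 up to logarithms.

## 5. Comparison of sample sizes

Oymak et al. [3] use a second model, in which a matrix of rank at most $r$ is supported on an unknown $s\times s$ submatrix. Our bound transfers to it, for sparse and dense matrices alike.

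**Corollary 1.** *Assume BPC. Let $r=\lceil\log d\rceil^{10}$ and $d^c\le s\le d$. Every polynomial-time learner that uses at most $\min\{s^2,d\}/\log^{51}d$ noiseless Gaussian samples has expected error at least $1/2-o(1)$ on some matrix of rank at most $r$ supported on an $s\times s$ submatrix.*

For this model, Proposition 1 applies with $k=s$, $a_1=s$ and $a_2=\sqrt r$. Table 1 collects the results.

**Table 1.** Samples needed for a small constant error, up to powers of $\log d$. The first two rows assume (3) with $q=\lceil\log d\rceil$, and the last assumes the setting of Corollary 1.

| Model | Sufficient with unlimited time | Sufficient for SSMM | Necessary in polynomial time | Conjecture |
|---|---|---|---|---|
| $\mathcal W_{r,k}$ | $rk$ | $rk^2$ | $rk^2$ | BPC |
| $\mathcal W_{r,k}$ with $r\ge k^2$ | $rk$ | $rk^2$ | $rk^2$ | PC |
| $s\times s$ submatrix | $s$ | $\min\{s^2,d\}$ | $\min\{s^2,d\}$ | BPC |

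In each row, the better of the two single norms already attains the SSMM entry. Thus the limitation that [3] proved for combinations of norms holds, in these ranges and under the conjectures, for every efficient method.

## 6. Conclusion

We have shown that sparse low-rank classification has a polynomial gap between statistical and computational sample size, even for Gaussian inputs and noiseless labels. The result is conditional on planted clique conjectures and requires at least polylogarithmic rank. Under these conditions, SSMM is optimal among polynomial-time learners up to logarithmic factors, which we have not tried to minimize.

Three questions remain. Our construction uses rank to remove noise, so constant rank needs another idea. Theorem 3 does not cover decoders that use linear measurements of unlimited precision. Finally, we have not obtained the range $r<k^2$ from PC alone.

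## Supplementary material

### A. Proof of Lemma 1

For $0\le\ell\le r$, put $\sigma_\ell=(1-\theta)^{(r-\ell)/2}$, and let $\mathcal D_\ell$ be the law of
$$\Big(\mathbf X,\ \sum_{j>\ell}c_j\mathbf X(\mathbf B_j)+\sigma_\ell\boldsymbol\xi\Big).$$
Then $\mathcal D_0=\mathcal P$ and $\mathcal D_r=\mathcal Q$.

On input $(\mathbf X,\mathbf z)$, the test $\mathcal T$ chooses $\ell$ uniformly from $\{1,\dots,r\}$ and draws the blocks $\mathbf B_j$ for $j>\ell$. It then runs the given test on
$$\Big(\mathbf X,\ \sum_{j>\ell}c_j\mathbf X(\mathbf B_j)+\sigma_\ell\mathbf z\Big).$$
Under $\mathcal Q$, this pair has law $\mathcal D_\ell$. Under $\mathcal P_1$, it has law $\mathcal D_{\ell-1}$, because $\sigma_\ell\sqrt\theta=c_\ell$ and $\sigma_\ell\sqrt{1-\theta}=\sigma_{\ell-1}$. The differences of acceptance probabilities telescope, so $\mathcal T$ has advantage at least $1/(qr)=\eta$. ∎

### B. Proof of Lemma 2

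Embedding a sample of $\mathcal R_{\mathbf w}$ gives a sample of $\mathcal P_1$, since the block lands in a uniform position. Also, $\mathbf z$ is marginally standard. Hence $\mathbb E\Psi\ge\eta$ under $\mathcal R_{\mathbf w}$. As $\Psi\le1$, the first claim follows.

For the second claim, fix $\mathbf z$, and let $\Phi(\mathbf X)\in[0,1]$ be the probability that $\mathcal T$ accepts $(\mathbf X,\mathbf z)$. It is a function of $d^2$ independent vectors in $\mathbb R^n$, one for each matrix position. Let $\Phi=\sum_U\Phi_U$ be its orthogonal Hoeffding decomposition, where $U$ ranges over sets of positions.

Fix the injections, and let $R$ be the set of $p^2$ positions that they occupy. Averaging $\Phi$ over the positions outside $R$ and subtracting its mean leaves $\sum_{\emptyset\ne U\subseteq R}\Phi_U$. By Jensen's inequality over the injections,
$$\mathbb E_{\mathbf A}\Psi^2\le\sum_{U\ne\emptyset}\Pr[U\subseteq R]\ \mathbb E\Phi_U^2\le\frac{p^2}{d^2}.$$
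The last step holds because any fixed position lies in $R$ with probability $p^2/d^2$. Markov's inequality completes the proof. ∎

### C. Proof of Lemma 3

**From edges to Gaussians.** Let $\varphi$ be the standard normal density. Let $f_1$ be the density of $N(3/q,1)$ conditioned on $(-\infty,q/6]$. Then $f_1/\varphi\le(1+o(1))e^{1/2}\le2$, so $f_0=2\varphi-f_1$ is also a density.

Replace each edge by a sample of $f_1$ and each non-edge by a sample of $f_0$. Entries outside the biclique become exactly standard. Each entry inside it is within $e^{-\Omega(q^2)}$ of $N(3/q,1)$ in total variation. There are polynomially many entries and $q\ge\log d$, so the total error is $o(1)$.

In case (b), the result is a standard matrix with added mean $(3k/q)\mathbf w$. By (F1) we lower this mean to $kq^{-3}\mathbf w$, which proves (b).

**Case (a).** By (F1), make six independent $p\times M$ matrices with mean $1/q$ on the biclique. Denote their columns by $\mathbf a_t^1,\dots,\mathbf a_t^6$. Let $\mathbf u$ be the unit vector that is constant and positive on the $k$ planted rows and zero elsewhere. Planted columns have mean $h\mathbf u$ with $h=\sqrt k/q$, and all other columns are standard.

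For $j\in\{2,4\}$, consider $j$ of the six matrices and form
$$\mathbf T_j=M^{-1/2}\sum_{t=1}^M\mathbf a_t^1\otimes\cdots\otimes\mathbf a_t^j .$$
We use disjoint sets of matrices for the two values of $j$, so that $\mathbf T_2$ and $\mathbf T_4$ are independent given the biclique.

The planted columns contribute $q^{-1}h^j\mathbf u^{\otimes j}+\mathbf E$, where $\mathbf E$ is centered and
$$\mathbb E\|\mathbf E\|_F^2\le K(p+h^2)^j/M\le16p^{-2}.$$

For the other columns, condition on the vectors $\mathbf b_t=\mathbf a_t^1\otimes\cdots\otimes\mathbf a_t^{j-1}$. Their contribution is then centered Gaussian with covariance $\boldsymbol\Sigma\otimes\mathbf I_p$, where $\boldsymbol\Sigma=M^{-1}\sum_t\mathbf b_t\mathbf b_t^T$ is summed over unplanted $t$. This matrix is almost surely positive definite. The $\mathbf b_t$ are independent and isotropic, with $\mathbb E|\mathbf b_t|^4=(p^2+2p)^{j-1}\le27p^6$. Therefore
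$$\mathbb E\|\boldsymbol\Sigma-\mathbf I\|_F^2\le\frac{27p^6}M+\frac{p^3K^2}{M^2}\le28p^{-6}.$$

Condition also on $\mathbf E$, apply both parts of (F2), and average. This shows that $\mathbf T_j$ is within $O(1/p)$ of a standard tensor plus $q^{-1}h^j\mathbf u^{\otimes j}$. Without a biclique, the same calculation shows that it is within $O(1/p)$ of a standard tensor.

Now $\mathbf w=\mathbf u\otimes\mathbf u$ is a block, and $\mathbf v=\mathbf T_2$ has the required mean $kq^{-3}\mathbf w$. Viewed as an $N\times N$ matrix, $\mathbf T_4$ has mean $k^2q^{-5}\mathbf w\mathbf w^T=pq^{-7}\mathbf w\mathbf w^T$. Since $2\kappa\le6\theta\le6q^{-8}\le q^{-7}$, fact (F1) lowers this to $2\kappa p\,\mathbf w\mathbf w^T$ and gives $\mathbf H$. ∎

### D. Proof of Lemma 4

When $r<k^2$, we have $\sqrt n\le p/q^7$. Hence $\mathbf Q=(\boldsymbol\Gamma\boldsymbol\Gamma^T)^{-1/2}\boldsymbol\Gamma$ is almost surely defined and has orthonormal rows. It follows that $\mathbf Q$ times an independent standard matrix is standard and independent of $\boldsymbol\Gamma$.

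Under $\mathcal S_0$, fix $\mathbf z$ with $\alpha|\mathbf z|\le1$. The matrices $\mathbf A_1$ and $\mathbf A_2/\sqrt2$ are then independent and standard, so $\mathbf A$ is standard. This proves the first claim.

Under $\mathcal S_{\mathbf w}$, the pair $(\mathbf v',\mathbf H')$ consists of standard noise plus the means $\frac12kq^{-3}\mathbf w$ and $\kappa p\,\mathbf w\mathbf w^T$. Given $\mathbf z$ with $\alpha|\mathbf z|\le1$, we get
$$\mathbf A_1=\sqrt{3\theta}\,\mathbf z\mathbf w^T+\text{standard noise},\tag{6}$$
independently of $\mathbf A_2$. Moreover $\alpha^2n\le12/q^2$. So the round is not skipped when $|\mathbf z|\le2\sqrt n$, and this fails with probability at most $e^{-n/2}$. Since $n\ge k^2\ge d^{2c}$ and $\eta\ge1/d$, we have $4e^{-n/2}\le\eta/4$.

**The case $r\ge k^2$.** Given $\mathbf z$, the rows of $\mathbf A$ are independent $N(\sqrt\theta z_i\mathbf w,\mathbf I)$. They differ from (5) only in the variance along $\mathbf w$. Since $n\theta^2\le k^2/(rq^6)\le1$, the second moment in (F3) is $(1-\theta^2)^{-n/2}\le3$. Apply (F3) for each $\mathbf z$ with $|\mathbf z|\le2\sqrt n$, and average using Jensen's inequality. This gives
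$$\pi(E)\ge\tfrac13\big(\mathcal R_{\mathbf w}(E)-\eta/4\big)^2\ge\eta^2/48.\tag{7}$$

**The case $r<k^2$.** For a standard $\mathbf G'$ independent of $\boldsymbol\Gamma$, we can write
$$\mathbf A_2=\underbrace{\boldsymbol\Gamma(\mathbf I-\kappa\mathbf w\mathbf w^T)-\mathbf G'}_{\mathbf A_2^\circ}\ -\ \underbrace{\kappa(p\mathbf Q\mathbf w-\boldsymbol\Gamma\mathbf w)\mathbf w^T}_{\boldsymbol\Delta}.$$
The rows of $\mathbf A_2^\circ$ are independent and centered Gaussian, with covariance
$$2\mathbf I-(2\kappa-\kappa^2)\mathbf w\mathbf w^T=2\mathbf I-3\theta\mathbf w\mathbf w^T.$$
Consider the ideal experiment that uses $\mathbf A_2^\circ$ in place of $\mathbf A_2$, and uses (6) for every $\mathbf z$. By (5), its output has exactly the law $\mathcal R_{\mathbf w}$.

Call $(\mathbf z,\boldsymbol\Gamma)$ *good* if $|\mathbf z|\le2\sqrt n$, if $|\boldsymbol\Gamma\mathbf w|\le2\sqrt n$, and if all singular values of $\boldsymbol\Gamma$ are within $2\sqrt n$ of $p$. By (F4), this fails with probability at most $4e^{-n/2}\le\eta/4$. For a good pair,
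$$\|\boldsymbol\Delta\|_F=\kappa\big|\big(p(\boldsymbol\Gamma\boldsymbol\Gamma^T)^{-1/2}-\mathbf I\big)\boldsymbol\Gamma\mathbf w\big|\le\frac{8\kappa n}p\le\frac{24\theta n}p\le\frac{24}{q^{10}}\le1 .$$

Given a good pair, the actual and ideal experiments therefore differ by a shift of $\mathbf G'$ of norm at most one. The second moment in (F3) is at most $e<3$. Averaging over good pairs gives (7) again. ∎

### E. Proof of Theorem 1

Suppose that the difference is at least $1/q$ for infinitely many $d$. After passing to a subsequence and possibly complementing the test, Lemma 1 provides $\mathcal T$. We analyze Algorithm 1 with this test.

**Input $\mathcal S_0$.** A round can accept only if $\Psi\ge\eta/4$ or if the estimate fails. By Lemmas 2 and 4, this has probability at most $16p^2/(\eta d)^2+d^{-2}\le17p^2/(\eta d)^2$. A union bound over the rounds and (3) give
$$\Pr[\text{accept}]\le\frac{17qp^2}{\eta^6d^2}=\frac{17q^{11}r^6k^4}{d^2}\le\frac{17q^{11}}{r^4}.\tag{8}$$

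**Input $\mathcal S_{\mathbf w}$.** Let $g$ be the acceptance probability of a round as a function of $(\mathbf v',\mathbf H')$. Lemmas 2 and 4 give
$$\mathbb Eg\ge(1-d^{-2})\,\eta^2/48\ge\eta^2/50 .$$
Given the input, the rounds are independent and accept with a common probability $\bar g$. Apply (F5) to the noise part of the input, with $g$ translated by the mean of $(\mathbf v',\mathbf H')$. This yields $\mathbb E[1/\bar g]\le2500\,\eta^{-4}$. Consequently,
$$\Pr[\text{reject}]=\mathbb E(1-\bar g)^T\le\mathbb E\frac1{T\bar g}\le\frac{2500}q.\tag{9}$$

**Contradiction with BPC.** Compose Lemma 3(a) with Algorithm 1. By (8) and (9), both error probabilities tend to zero. The planted sizes are $k=\sqrt p/q$ and $K=\sqrt M/q$, and the running time is polynomial. This contradicts BPC.

**Contradiction with PC when $r\ge k^2$.** Take a graph on $2p$ vertices that may contain a planted $2k$-clique. For $0\le i\le p$, form the bipartite graph between $\{i+1,\dots,i+p\}$ and its complement. Apply Lemma 3(b) and Algorithm 1 to each of these graphs, and accept if any run accepts.

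Without a clique, each run has input law exactly $\mathcal S_0$. By (8) and $p\le q^2r$, the total acceptance probability is at most
$$(p+1)\frac{17q^{11}}{r^4}\le\frac{34q^{13}}{r^3}=o(1).$$

Now fix a planted clique. The number of its vertices in the window changes by at most one when $i$ increases by one. Its values at $i=0$ and $i=p$ sum to $2k$, so some window contains exactly $k$ of them. For that window, the bipartite graph is random with a planted $k\times k$ biclique. By (9), the corresponding run accepts with probability $1-o(1)$. Since $2k=o(\sqrt{2p})$, this contradicts PC. ∎

### F. Proofs of Theorems 2 and 3

**Theorem 2.** Given $(\mathbf X,\mathbf z)$, train the learner on as many of the first $n-1$ pairs $(\mathbf X_i,\operatorname{sign}z_i)$ as it requires. Accept if its prediction on $\mathbf X_n$ equals $\operatorname{sign}z_n$. Under $\mathcal Q$, the acceptance probability is exactly $1/2$.

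Under $\mathcal P$, each $\operatorname{sign}z_i$ differs from the noiseless label with probability $\pi^{-1}\arctan(\sigma/\|\mathbf W\|_F)\le\sigma$. Also $n\sigma\le de^{-q^2/2}\le1/q$. An expected error below $1/2-2/q$ would therefore give advantage at least $1/q$, contrary to Theorem 1. ∎

**Theorem 3.** Run the decoder on the rounded values $z_i$ with $i<n$. Accept if $\operatorname{sign}\langle\mathbf X_n,\widehat{\mathbf W}\rangle=\operatorname{sign}z_n$. Under $\mathcal Q$, the acceptance probability is again $1/2$.

Under $\mathcal P$, two given blocks overlap with probability at most $(k^2/d)^2$. All blocks are thus disjoint except with probability $r^2k^4/d^2=o(1)$, and then $\frac12\le\|\mathbf W\|_F\le1$.

A Gaussian variable with standard deviation at least $1/2$ lies within distance $a$ of a rounding boundary with probability at most $4a/\rho$. So the noise $\sigma\boldsymbol\xi$ changes some rounded measurement with probability at most $4n\sigma/\rho=o(1)$.

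When the decoder succeeds, the angle between $\widehat{\mathbf W}$ and $\mathbf W$ is at most $\pi/6$. The two matrices then give a fresh input the same label with probability at least $5/6$. The test accepts with probability at least $\frac23\cdot\frac56-o(1)=\frac59-o(1)$, contrary to Theorem 1. ∎

### G. Proof of Proposition 1

**(a)** There are at most $d^{2rk}$ choices for the supports of the factors. For each choice, the labels of $m$ inputs are the signs of $m$ quadratic polynomials in $v=2rk$ variables. For $m\ge v$, Warren's theorem, in the form given in [23], bounds the number of sign patterns by $(16em/v)^v$. The VC dimension is therefore $O(rk\log d)$. The claim is now the usual bound for a consistent classifier [24].

**(b)** Put $f(\mathbf V)=\|\mathbf V\|_1/a_1+\|\mathbf V\|_*/a_2$, and let $f^\circ$ be its dual norm. For standard $\mathbf G$,
$$\mathbb Ef^\circ(\mathbf G)\le\min\{a_1\mathbb E\|\mathbf G\|_\infty,\ a_2\mathbb E\|\mathbf G\|_{\rm op}\}\le\omega .$$
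Note also that $\omega\ge1$.

After division by $m$, the objective (2) is the mean hinge loss plus $\varepsilon^2f$. Comparing its minimizer $(\widehat{\mathbf W},\hat b)$ with $(\mathbf W/\varepsilon,0)$ shows that the expected training hinge loss is at most $3\varepsilon$. Comparing with $(0,0)$ shows that $f(\widehat{\mathbf W})\le\varepsilon^{-2}$ and that the training hinge loss is at most one.

Except with probability $2e^{-m/8}$, each class has at least $m/4$ samples. Let $\bar{\mathbf X}_\pm$ be the class means. Jensen's inequality within each class gives
$$|\hat b|\le3+\varepsilon^{-2}\max_\pm f^\circ(\bar{\mathbf X}_\pm).$$
By the triangle inequality and symmetry, $\mathbb E[f^\circ(\bar{\mathbf X}_\pm)\mid\text{labels}]\le\omega$. Markov's inequality then gives $|\hat b|\le4\omega\varepsilon^{-3}$, except with a further probability $2\varepsilon$.

The ramp loss $\min\{1,\{1-t\}_+\}$ is 1-Lipschitz and lies between the classification loss and the hinge loss. Consider the set where $f\le\varepsilon^{-2}$ and $|b|\le4\omega\varepsilon^{-3}$. By symmetrization and contraction [24], the expected supremum over this set of population minus training ramp loss is at most $10\omega\varepsilon^{-3}/\sqrt m$. The expected error is thus at most
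$$5\varepsilon+2e^{-m/8}+10\omega\varepsilon^{-3}/\sqrt m\le7\varepsilon.\qquad∎$$

### H. Proof of Corollary 1

Take $q=\lceil\log d\rceil$ and $k=\lfloor\min\{s,\sqrt d\}/r^{5/2}\rfloor$. Then (3) holds with a smaller positive constant in place of $c$. The matrix (4) has rank at most $r$ and occupies at most $rk\le s$ rows and columns. Finally, $n=k^2>\min\{s^2,d\}/\log^{51}d$ for large $d$, so Theorem 2 applies. ∎
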